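# Gamma kernel estimation of recurrent jump-diffusion models up to a degenerate boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies gamma kernel estimators of the first two infinitesimal moments of a jump-diffusion on the half-line. The process is Harris recurrent, possibly null recurrent, with a mildly integrable invariant measure. Its jumps have activity index below two and a moment of order above four. We prove asymptotic normality around a deterministic centre when the effective occupation time of the kernel diverges, with no relation between the sampling interval and the bandwidth. The design point may approach the origin at any speed if the drift there is positive and the invariant density behaves like a power. We prove this behaviour for square-root boundaries. If, at such a boundary, the jump intensity vanishes linearly, there are two Gaussian regimes separated by a non-Gaussian one. The bandwidth that balances bias and variance for the Nadaraya–Watson estimator falls in the non-Gaussian regime.

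## 1. Introduction

Interest rates, volatilities and default intensities are often modelled by nonnegative processes with jumps. Kernel methods estimate their dynamics without a parametric form. The region near zero is of particular interest, and asymmetric kernels were designed for it.

For symmetric kernels, Bandi and Phillips (2003) treated recurrent diffusions and Bandi and Nguyen (2003) added jumps. Park and Wang (2021) developed local constant and local linear asymptotics for jump-diffusions without stationarity. Ueltzhöfer (2013) obtained normal and mixed normal limits for an estimator of the Lévy kernel.

Gamma kernels are due to S. X. Chen (2000, 2002). Bouezmarni and Scaillet (2005) studied them for densities with a pole, and Ouimet (2026) examined their minimax properties for independent data. Gospodinov and Hirukawa (2012) applied them to diffusions. For jump-diffusions, Hanif (2013, 2016) stated normal limits at interior and boundary points. Song and Wang (2017) and Song, Hou and Zhou (2019) extended the method to second-order models.

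The main theorems of Hanif (2016) assume positive recurrence, jumps of finite variation, and

$$\bar L(T,x)\,b^{-1}\sqrt{\Delta\log(1/\Delta)}\to0. \tag{1.1}$$

Here $\bar L$ is the occupation density, $T$ the time span, $b$ the bandwidth and $\Delta$ the sampling interval. Song and Wang (2017) use the stationary form of (1.1). The boundary constants in this literature correspond to an invariant density with a finite positive limit at zero. But a jump-diffusion can stay nonnegative only if its diffusion coefficient degenerates at zero. In the standard square-root case the density behaves like $u^{\nu-1}$, where $\nu$ is the Feller index, so those constants apply only when $\nu=1$.

We obtain two main results, under the assumptions of Section 3.

- Theorem 1 gives a joint normal limit and a studentized version, for local polynomial estimators of any degree. It removes (1.1), allows null recurrence without regular variation, and allows jumps of infinite variation. It covers fixed points, boundary points and the points in between, for every $\nu>0$.
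- Theorem 2 treats a square-root boundary at which the jumps die out, so that the limit in Theorem 1 is zero. It gives the correct rate and the limit laws, and says exactly which of them are normal.

To our knowledge, the earlier work contains neither result.

Regeneration has been used in kernel estimation by Karlsen and Tjøstheim (2001) and Löcherbach and Loukianova (2008). The deterministic recurrence scale goes back to X. Chen (1999). Asymptotic independence between a martingale and its occupation clock is classical under regular variation (Kasahara, 1984; Höpfner & Löcherbach, 2003). We add an ergodic estimate for sampled sums that holds for arbitrarily narrow kernels, and an independence argument that needs neither regular variation nor a Gaussian limit.

Section 2 defines the model and the estimators. Section 3 gives the assumptions, four lemmas and the main results. Section 4 contains the proofs.

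## 2. Jump-diffusion model and asymmetric kernel functions

Let $\mathcal D$ be $(0,\infty)$ or $[0,\infty)$. Let $X$ be a càdlàg strong Markov process in $\mathcal D$ which, from every starting point, satisfies

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int z\,\tilde J(dt,dz). \tag{2.1}$$

Here $\tilde J$ is the jump measure of $X$ minus its compensator $F(X_{t-},dz)\,dt$. The initial law is arbitrary. In Hanif's model, $F(u,\cdot)$ is the jump intensity at $u$ times the law of the jump size. The generator is

$$\mathcal Lg(u)=\mu(u)g'(u)+\tfrac12\sigma^2(u)g''(u)+\int[g(u+z)-g(u)-zg'(u)]\,F(u,dz).$$

The infinitesimal moments are $M^1=\mu$, $M^2=\sigma^2+\int z^2F(\cdot,dz)$, and $M^j=\int z^jF(\cdot,dz)$ for $j=3,4$. Put

$$M=\begin{pmatrix}M^1\\M^2\end{pmatrix},\qquad \Sigma=\begin{pmatrix}M^2&M^3\\M^3&M^4\end{pmatrix},\qquad \bar z=\begin{pmatrix}z\\z^2\end{pmatrix}.$$

We observe $U_i=X_{i\Delta}$ for $0\le i\le n$, and set $T=n\Delta$. The responses are $Y_i=(Y_i^1,Y_i^2)^\top$, where $Y_i^j=(U_{i+1}-U_i)^j$. Sums over $i$ run from $0$ to $n-1$ unless stated otherwise.

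The gamma kernel at the design point $x$, and its version of height one, are

$$K(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad k(u)=\frac{K(u)}{K(x)}.$$

We let $x=x_n\to x_\infty\in\mathcal D$ and distinguish two cases.

- *Interior $x$:* $x/b\to\infty$, and $h=\sqrt{bx}$. This permits $x_\infty=0$.
- *Boundary $x$:* $x/b\to d\in[0,\infty)$, and $h=b$.

Write $\hat u=(u-x)/h$. Fix a degree $D\ge0$, and let $\varphi(y)=(1,y,\dots,y^D)^\top$ and $e_0=(1,0,\dots,0)^\top$. In products with $k$, the function $\varphi$ is evaluated at $\hat u$. The estimator is

$$\hat M=\sum_i\varpi_iY_i,\qquad \varpi_i=e_0^\top\hat S^{-1}(k\varphi)(U_i),\qquad \hat S=\Delta\sum_i(k\varphi\varphi^\top)(U_i), \tag{2.2}$$

with $\hat M=0$ if $\hat S$ is singular. For $D=0$ this is the gamma Nadaraya–Watson estimator of Hanif (2016). For $D=1$ it is the local linear estimator. We also put

$$\hat N=\Delta\sum_ik(U_i),\qquad \hat L=\Delta\sum_iK(U_i).$$

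## 3. Assumptions and main results

**A1.**

(i) $M^1,\dots,M^4$ are continuous on $\mathcal D$. On $(0,\infty)$, $\sigma$ is positive and locally Lipschitz.

(ii) For some $\alpha>4$,
$$|\mu(u)|+M^2(u)^{1/2}+\Big(\int|z|^\alpha F(u,dz)\Big)^{1/\alpha}\le C(1+u).$$

(iii) For some $r\in(1,2)$, $\int|z|^rF(u,dz)$ is locally bounded on $\mathcal D$.

**A2.** $X$ is Harris recurrent. Its invariant measure $m$ charges $(0,\infty)$ and integrates $\chi(u)=(ue^{-u})^{p_0}$ for some $p_0>0$.

Let $v=v_n$ be a deterministic sequence such that $v^{-1}\int_0^T1_{[1,2]}(X_t)\,dt$ and its reciprocal are bounded in probability. Lemma 1 shows that one exists. In the positive recurrent case we take $m$ to be a probability measure and $v=T$. The *effective occupation time* of the kernel is

$$N=v\,m(k).$$

**A3.** $T\to\infty$, $\Delta\to0$, $b\to0$ and $b\log v\to0$.

**Remark 1.** The last condition of A3 and the integrability in A2 only serve to discard the tails of the kernel. For statements about $\hat M^1$ alone, $\alpha>2$ suffices and $M^3,M^4$ are not needed. The proofs are the same, with fourth moments of the jumps replaced by second moments.

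The remaining assumptions concern the origin.

**A4.** $\mathcal D=[0,\infty)$, $\mu(0)>0$, and $m$ has a density $f$ with $f(u)\sim c_0u^{\nu-1}$ as $u\downarrow0$, where $c_0,\nu>0$.

**A5** (square-root boundary). $\mathcal D=[0,\infty)$ and $F=F_0+F_1$ for nonnegative kernels $F_0,F_1$. There are $a,\theta>0$, $\delta\in(0,2-r]$ and $\kappa>1$ such that:

(i) for $u\le1$, $\int|z|^{r-1}F_0(u,dz)\le C$ and $\int|z|^rF_1(u,dz)\le Cu$;

(ii) for $u\le1$, $|\sigma^2(u)-au|\le Cu^{1+\delta}$ and $|\mu(u)-\int zF_0(u,dz)-\theta|\le Cu^\delta$;

(iii) for all $u$, $u+z\ge u/\kappa$ for $F(u,\cdot)$-almost every $z$.

In this case we set $\nu=2\theta/a$.

**A6** (jumps die out at zero). A5 holds with $F_0=0$, and $|\mu(u)-\theta|+\int|z|^\alpha F(u,dz)\le Cu$ for $u\le1$. As $u\downarrow0$, $u^{-1}F(u,\cdot)$ converges vaguely on $\mathbb R\setminus\{0\}$ to a measure $F'$.

**Remark 2.** A5 covers the Cox–Ingersoll–Ross model with positive jumps of affine intensity, and nonlinear versions of it. A6 corresponds to an intensity proportional to the level. Some degeneracy at zero is unavoidable when $0\in\mathcal D$. If $\sigma^2$ were bounded below near zero, (4.1) below would give $\mathcal Le^{-u/\varepsilon}>0$ on $[0,\varepsilon]$ for small $\varepsilon$. This is impossible, since $e^{-u/\varepsilon}$ is maximal at zero.

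The first visit of $X$ to $1$ is called a renewal. Each further renewal is the first return to $1$ after the next exit from $(1/2,3/2)$. Let $R_0<R_1<\cdots$ be every $j_0$-th renewal, starting with the first. Put $\ell_j=R_j-R_{j-1}$ and $\tau=\#\{j\ge0:R_j\le T\}$. A compact set $I$ is *regular* if $\sup_{y\in I}P_y(R_1>t)\to0$ as $t\to\infty$.

**Lemma 1.** *Assume A1 and A2.*

*(a) The renewals are finite, and $j_0$ can be chosen so that $|Ee^{i\xi\ell_1}|\le C\xi^{-2}$.*

*(b) Compact subsets of $(0,\infty)$ are regular. If $0\in\mathcal D$ and $\mu(0)>0$, all compact subsets of $\mathcal D$ are regular.*

*(c) $m$ is proportional to $g\mapsto E_1\int_0^{R_1}g(X_t)\,dt$. A sequence $v$ exists, it tends to infinity, and $\tau/v$ and $v/\tau$ are bounded in probability.*

In the lemmas and proofs we fix this $j_0$ and rescale $m$ to equal the measure in (c). We rescale $v$ inversely, so that $N$ is unchanged.

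**Lemma 2.** *Assume A1–A3. Let $I$ be regular, and let $g=g_n$ be bounded measurable functions vanishing outside $I$. Put*

$$G(g)=\sup_{y\in I,\ 0\le t<\Delta}\ \Delta\sum_{i\ge0:\ t+i\Delta\le1}E_y|g(X_{t+i\Delta})|.$$

*Then*

$$\Delta\sum_ig(U_i)=\tau\,m(g)+O_P\Big(\sqrt{v\,m(|g|)\,G(g)}+G(g)\Big).$$

**Lemma 3.** *Under A1 and A2, $m$ has a continuous positive density $f$ on $(0,\infty)$, and A5 implies A4 with $\nu=2\theta/a$.*

**Lemma 4.** *Under A1 and A5, $\sup_yE_ye^{-X_t/s}\le C(1+t/s)^{-\nu}$ for $s>0$ and $0\le t\le1$.*

To describe the limits, define a function $k_\infty$ and a random variable $\zeta$ as follows.

- For interior $x$, $k_\infty(y)=e^{-y^2/2}$ and $\zeta$ is standard normal.
- For boundary $x$, $k_\infty(y)=(1+y/d)^de^{-y}$, read as $e^{-y}$ if $d=0$, and $\zeta+d$ is gamma distributed with shape $d+\nu$ and scale one.

Put

$$p(y)=e_0^\top\big(E\varphi(\zeta)\varphi(\zeta)^\top\big)^{-1}\varphi(y),\qquad V=E[p(\zeta)^2k_\infty(\zeta)].$$

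The deterministic centre $\bar M$ is the population version of (2.2):

$$\bar M^j=e_0^\top m(k\varphi\varphi^\top)^{-1}m(k\varphi M_\Delta^j),\qquad M_\Delta(u)=\Delta^{-1}E_uY_0 .$$

**Theorem 1.** *Assume A1–A3, and A4 if $x_\infty=0$.*

*(i) If $N\to\infty$, then $\hat M\to M(x_\infty)$ in probability and*

$$\hat N^{1/2}(\hat M-\bar M)\Rightarrow\mathcal N\big(0,V\,\Sigma(x_\infty)\big).$$

*If moreover $M^{2j}(x_\infty)>0$, where $j\in\{1,2\}$, then*

$$\frac{\hat M^j-\bar M^j}{\big(\sum_i\varpi_i^2(Y_i^j)^2\big)^{1/2}}\Rightarrow\mathcal N(0,1).$$

*(ii) If A5 holds, $M^2(x_\infty)>0$, and $N$ stays between two positive constants, then $\hat M^1$ is not consistent.*

The order of $N$ is $vb^{1/2}$ if $x_\infty>0$. It is $vb^{1/2}x^{\nu-1/2}$ for interior $x\to0$, and $vb^\nu$ for boundary $x$. The standard error in (i) requires no knowledge of $v$, of $\nu$, or of which case applies.

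Under A6 we have $\Sigma(0)=0$, and another normalization is needed. Put

$$q=x+b+\theta\Delta/2,\qquad \mathfrak e(y)=e^{iy}-1-iy,\qquad \Sigma'=\lim_{u\downarrow0}\Sigma(u)/u .$$

For $\xi\in\mathbb R^2$ let

$$\Theta_\xi(t)=-\frac a2\xi_1^2+\int t^{-2}\,\mathfrak e(t\langle\xi,\bar z\rangle)\,F'(dz).$$

It extends continuously to $[-\infty,\infty]$, with $\Theta_\xi(0)=-\xi^\top\Sigma'\xi/2$ and $\Theta_\xi(\pm\infty)=-a\xi_1^2/2$.

**Theorem 2.** *Assume A1–A3 and A6. Let $x\to0$ and*

$$N/q\to\infty,\qquad Nq\to\lambda\in[0,\infty],\qquad b/q\to\varrho .$$

*If $\nu\le1$, assume also that $v(1+x/b)^{-1/2}\to\infty$, faster than $\log(1/q)$ when $\nu=1$. Then $\hat M\to M(0)$ in probability. Along every subsequence on which $\hat N/N$ converges in law to some $\omega$,*

$$(\hat N/q)^{1/2}(\hat M-\bar M)\Rightarrow\omega^{-1/2}\Lambda(\omega).$$

*Here $\Lambda$ is a Lévy process independent of $\omega$, with*

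$$\log Ee^{i\langle\xi,\Lambda(1)\rangle}=E\Big[(1+\varrho(\zeta-1))\,p(\zeta)^2k_\infty(\zeta)\,\Theta_\xi\big(\lambda^{-1/2}p(\zeta)k_\infty(\zeta)\big)\Big]. \tag{3.1}$$

*With $V_\varrho=E[(1+\varrho(\zeta-1))p(\zeta)^2k_\infty(\zeta)]$, there are three regimes.*

*(i) If $\lambda=\infty$, the whole sequence converges to $\mathcal N(0,V_\varrho\Sigma')$.*

*(ii) If $\lambda=0$ or $F'=0$, the whole sequence converges to $\mathcal N(0,V_\varrho\,\mathrm{diag}(a,0))$.*

*(iii) If $0<\lambda<\infty$ and $F'\ne0$, the limit is not normal.*

The ratio $\hat N/N$ is tight in $(0,\infty)$, and it tends to one in the positive recurrent case. For boundary $x$ and $\nu<1$, the additional condition holds automatically. Theorem 2 allows $b$ to be much smaller than $\Delta$, and it allows $N\to0$.

The corollaries make the centre explicit. In all three, A1–A3 hold and $M$ is twice continuously differentiable on $\mathcal D$.

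**Corollary 1.** *Let $D=0$.*

*(a) Fix $x>0$ at which $f$ is differentiable. Let $vb^{1/2}\to\infty$, $vb^{5/2}=O(1)$ and $vb^{1/2}\Delta^2\to0$. With $B=(1+xf'(x)/f(x))M'(x)+xM''(x)/2$,*

$$(b^{1/2}\hat L)^{1/2}\big(\hat M-M(x)-bB\big)\Rightarrow\mathcal N\Big(0,\frac{\Sigma(x)}{2\sqrt{\pi x}}\Big).$$

*(b) Assume A4 and $x/b\to d$. Let $vb^\nu\to\infty$, $vb^{\nu+2}=O(1)$ and $vb^\nu\Delta^2\to0$. Then*

$$(b\hat L)^{1/2}\big(\hat M-M(x)-b\nu M'(0)\big)\Rightarrow\mathcal N\Big(0,\frac{\Gamma(2d+\nu)\,\Sigma(0)}{2^{2d+\nu}\,\Gamma(d+1)\,\Gamma(d+\nu)}\Big).$$

**Remark 3.** For $v=T$ and $b=T^{-2/5}$, part (a) needs $\Delta=o(T^{-2/5})$. Condition (1.1) needs $\Delta\log(1/\Delta)=o(T^{-14/5})$, and Hanif's stationary corollaries need $\Delta\log(1/\Delta)=o(T^{-4/5})$. For the drift, part (b) reduces to his boundary bias and constant when $\nu=1$. The variance of $\hat M^2$ is governed by $M^4$, as in Bandi and Nguyen (2003), and not by the square of $M^2$ that appears in his Theorem 2. Our consistency statements are in probability, and beta kernels are not treated.

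**Corollary 2.** *Let $X$ be positive recurrent and satisfy A6. Take $D=0$, $x=0$, $b=T^{-1/(1+\nu)}$ and $\Delta=o(b)$. Put $\lambda=c_0\Gamma(\nu)$, where $c_0$ refers to the stationary density. Then $T^{1/(1+\nu)}(\hat M^1-\mu(0))$ converges to the law with log-characteristic function*

$$i\xi\nu\mu'(0)-\frac{a\nu\xi^2}{2^{\nu+2}\lambda}+c_0\int_0^\infty y^\nu\int\mathfrak e(\xi ze^{-y}/\lambda)\,F'(dz)\,dy .$$

When $\mu'(0)\neq0$, this is the bandwidth at which bias and standard deviation have the same order.

**Corollary 3.** *Let $\beta\ge2$ be an integer and $\varepsilon_T=T^{-\beta/(2\beta+\nu)}$.*

*(a) Fix a positive recurrent model satisfying A4, with $M\in C^\beta$. Take $D\ge\beta-1$, $x=0$, $b=T^{-1/(2\beta+\nu)}$ and $\Delta=O(\varepsilon_T)$. Then $\hat M-M(0)=O_P(\varepsilon_T)$.*

*(b) Consider the models $dX=(\theta-X)dt+\sqrt{aX}\,dW+dP$, with $X_0=1$ and $\nu=2\theta/a$. Here $P$ is a counting process with intensity $\lambda_0(X)$, where $1\le\lambda_0\le2$ and the first $\beta$ derivatives of $\lambda_0$ are bounded by one. There is $c>0$ such that, for large $T$ and $j=1,2$, every estimator of $M^j(0)$ errs by at least $c\,\varepsilon_T$ with probability at least $1/4$ in one of these models. This holds even under continuous observation.*

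The exponent is the one found by Gaïffas (2005) for regression with a degenerate design.

## 4. Proofs

We write $\lesssim$ for an inequality up to a constant, $\asymp$ for a two-sided one, and $\vartheta_t$ for the time shift.

**Proof of Lemma 1.** The jump integrand in $\mathcal Lg$ is at most $\min(2\|g'\|_\infty|z|,\|g''\|_\infty z^2)$ in absolute value. Hence, locally uniformly in $u$,

$$\Big|\int[g(u+z)-g(u)-zg'(u)]F(u,dz)\Big|\lesssim\|g'\|_\infty^{2-r}\|g''\|_\infty^{r-1}. \tag{4.1}$$

*Exit from a small interval.* Start $X$ at a point $y$ of a compact interval $I\subset(0,\infty)$. Let $\rho$ be the exit time from $(y-\varepsilon,y+\varepsilon)$. The following bounds are uniform in $y$ and in small $\varepsilon$. Take smooth compactly supported $g_1,g_2$ with $g_j(u)=u^j$ on $[-1,1]$. Dynkin's formula for $g_2((\cdot-y)/\varepsilon)$, and then for $g_1((\cdot-y)/\varepsilon)$, gives

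$$E\rho\lesssim\varepsilon^2,\qquad Eg_1((X_\rho-y)/\varepsilon)=O(\varepsilon^{2-r}). \tag{4.2}$$

Next put $u'=u-y+\varepsilon$ and $g(u)=(u'_+)^{2-r}$. Inside the interval, the jump integrand of $g$ is nonpositive for $z\ge-u'$, by concavity. For $z<-u'$ it is at most $|z|^r(u')^{2-2r}$. Thus

$$\mathcal Lg\le-c(u')^{-r}+C(u')^{1-r}+C(u')^{2-2r}\le-\tfrac c2(u')^{-r}.$$

Stop when $u'$ first falls below a positive level, apply Itô's formula, and let the level tend to zero, using quasi-left-continuity. Since $g\ge0$, we get

$$E\int_0^\rho(X_t-y+\varepsilon)^{-r}dt\lesssim\varepsilon^{2-r}.$$

The rate of jumps to $(-\infty,y-\varepsilon]$ is $O((u')^{-r})$. The right endpoint is treated in the same way. With (4.2), this gives

$$P(X\text{ jumps at }\rho)\lesssim\varepsilon^{2-r},\qquad P(X_\rho=y\pm\varepsilon)=\tfrac12+O(\varepsilon^{2-r}). \tag{4.3}$$

Chaining a fixed number of such exits yields $t_1,c>0$ with

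$$P_y(X\text{ hits }y'\text{ by time }t_1)\ge c\qquad(y,y'\in I). \tag{4.4}$$

*(a)* Choose $I\supset[1,2]$ with $m(I)>0$. By Harris recurrence, (4.4) and the conditional Borel–Cantelli lemma, $X$ visits $1$ and $2$ at arbitrarily large times. So the renewals are finite.

Now take $y=1$, $\xi$ large and $\varepsilon=\xi^{-1/2}\log^2\xi$. For $u\le1+\varepsilon$ let

$$g(u)=\exp\{(1-i)\sqrt\xi\,(u-1-\varepsilon)/\sigma(1)\},$$

and extend $g$ so that $\|g^{(j)}\|_\infty\lesssim\xi^{j/2}$ for $j\le2$. By (4.1) and the Lipschitz property of $\sigma$, we have $|\mathcal Lg+i\xi g|\lesssim\xi\varepsilon+\xi^{r/2}$ inside the interval. Dynkin's formula for $e^{i\xi t}g(X_t)$ gives

$$\big|E[e^{i\xi\rho};X_\rho=1+\varepsilon]\big|\lesssim e^{-c\log^2\xi}+\varepsilon^{2-r}+\varepsilon^2(\xi\varepsilon+\xi^{r/2})\lesssim\xi^{-\eta}$$

for some $\eta>0$. The same holds at $1-\varepsilon$. By (4.3) and the strong Markov property at $\rho$, the time between two renewals has characteristic function $O(|\xi|^{-\eta})$. Take $j_0\ge2/\eta$.

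*(b)* For $y\in I$, where $1\in I$, (4.4) gives

$$cP_y(R_0>t)\le P_1(X\text{ avoids }1\text{ during }[t_1,t])\to0.$$

Hence $I$ is regular.

Suppose $\mu\ge c>0$ on $[0,\varepsilon]$, and let $\rho$ be the exit time from $[0,\varepsilon)$. Bounding the overshoot by the square root of the sum of squared jumps gives

$$cE(t\wedge\rho)\le EX_{t\wedge\rho}\le\varepsilon+C\sqrt{E(t\wedge\rho)}.$$

So $E\rho$ and $EX_\rho$ are bounded uniformly over starting points in $[0,\varepsilon)$. The second assertion now follows from the first.

*(c)* Each trip from $1$ out of $(1/2,3/2)$ and back contains a renewal. Therefore

$$\min\{R_j:j\ge1,\ R_j>t\}\le t+R_1\circ\vartheta_t . \tag{4.5}$$

Let $I$ be regular. Let $S_1$ be its hitting time, and $S_{l+1}$ the first visit to $I$ from time $S_l+1$ on. The *blocks* $[S_l,S_l+1)$ cover all visits to $I$. By (4.5) and regularity, the number of blocks begun before $R_1$ has a geometric tail, uniformly in the starting point. So the cycle occupation measure is finite on $I$.

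The law of large numbers over cycles, together with the ratio ergodic theorem (Azéma, Kaplan-Duflo, & Revuz, 1967), identifies this measure with a multiple of $m$. After rescaling, $\int_0^T1_{[1,2]}(X_t)dt\sim\tau\,m([1,2])$ almost surely.

Let $\tau^\circ(t)$ be the count $\tau$ at time $t$ when $R_0=0$, and let $\bar\tau(t)=E\tau^\circ(t)$. Since $P(\tau^\circ(T)>lj)\le P(\tau^\circ(T)>j)^l$, we have $P(\tau^\circ(T)\le j)\le j/\bar\tau(T)$. Markov's inequality bounds the upper tail. By subadditivity of $\bar\tau$, the delay $R_0$ changes the count by $O_P(1)$. Thus $v=\bar\tau(T)$ is admissible, and any other choice has the same order. ∎

**Proof of Lemma 2.** Put $R_{-1}=0$ and

$$\Xi_j(g)=\Delta\sum_{i\ge0:\ R_{j-1}\le i\Delta<R_j}g(X_{i\Delta}).$$

Each block contributes at most $G=G(g)$ in conditional expectation. So the sampled sum of $|g|$ up to $R_1$ has mean $O(G)$, for every starting point and every shift of the grid.

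For $j\ge1$, $\Xi_j$ is a function of the $j$-th cycle and of the offset $(-R_{j-1})\bmod\Delta$, which are independent. If the offset were uniform, $\Xi_j(g)$ would have mean exactly $m(g)$, by Fubini's theorem. In particular $m(|g|)\lesssim G$. Its second moment would be $O(m(|g|)G)$: expand the square, and use (4.5) and the Markov property at the earlier of the two sampling times.

By Lemma 1(a) and Fourier inversion on the circle, $(\ell_1+\dots+\ell_l)\bmod\Delta$ has a density with respect to the uniform law. For small $\Delta$, this density differs from one by at most

$$\sum_{j\ne0}(C\Delta^2/j^2)^l\le2^{-l}.$$

Consequently, for $j\ge2$,

$$E[\Xi_0(|g|)+\Xi_1(|g|)]\lesssim G,\qquad E\Xi_j(|g|)\le2m(|g|),\qquad E\Xi_j(|g|)^2\lesssim m(|g|)G, \tag{4.6}$$

and, for $1\le l\le j-1$,

$$\big|E[\Xi_j(g)\mid\mathcal F_{R_{j-1-l}}]-m(g)\big|\le2^{-l}m(|g|).$$

Following McLeish (1975), write

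$$\Xi_j-m(g)=\sum_{l=0}^{j-1}\Big(E[\Xi_j\mid\mathcal F_{R_{j-l}}]-E[\Xi_j\mid\mathcal F_{R_{j-l-1}}]\Big)+\Big(E[\Xi_j\mid\mathcal F_{R_0}]-m(g)\Big).$$

For fixed $l$, the summands are martingale differences in $j$, with $L^2$ norm $O(2^{-l}\sqrt{m(|g|)G})$. The last terms sum over $j\ge2$ to $O(m(|g|))$. Doob's inequality gives

$$\Big\|\max_{l\le J}\Big|\sum_{j=2}^l(\Xi_j-m(g))\Big|\Big\|_2\lesssim\sqrt{J\,m(|g|)\,G}.$$

By (4.6), the same bound holds for $\max_{2\le j\le J}\Xi_j(|g|)$, which controls the incomplete last cycle. Take $J$ to be a large multiple of $v$ and use Lemma 1(c). ∎

The middle bound in (4.6) does not use the support of $g$. Since $\chi$ is bounded and $m$-integrable, it also gives

$$\Delta\sum_i\chi(U_i)=O_P(v). \tag{4.7}$$

**Proof of Lemma 3.** Let $L^u$ be the semimartingale local time of $X$. By the occupation formula, $f(u)=E_1L^u_{R_1}/\sigma^2(u)$ is a density of $m$ on $(0,\infty)$.

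*Continuity.* Let $u$ range over a compact interval. Let $\phi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to one near that interval. Put $g_u(y)=\phi(y)|y-u|$. On the support of $\phi$, for $y\ne u$,

$$-C\le\mathcal Lg_u(y)\le C(1+|y-u|^{1-r}).$$

Off the support, $0\le\mathcal Lg_u\le C\mathcal L\phi$. Apply the Itô–Tanaka formula over one cycle. The functions are bounded, and the negative parts of their images under $\mathcal L$ are $m$-integrable. Localization and monotone convergence therefore give

$$m(\mathcal L\phi)=0,\qquad \sigma^2(u)f(u)=-m(\mathcal Lg_u).$$

The lower bound on $\mathcal Lg_u$ shows that $f$ is locally bounded. The upper bounds then make the family $\mathcal Lg_u$ uniformly integrable. Since $\mathcal Lg_u(y)$ is continuous in $u\ne y$, $f$ is continuous.

*Positivity.* Start at $u$, and let $\rho$ be the exit time from $(u-\varepsilon,u+\varepsilon)$. By (4.2), $E|X_\rho-u|\lesssim\varepsilon$. Tanaka's formula then gives $\sup_yEL^y_\rho\lesssim\varepsilon$. If $f(u)=0$, then $L^u$ vanishes under $P_1$, and hence under $P_u$ by (4.4). Tanaka's formula and the occupation formula would give

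$$\varepsilon\le E|X_\rho-u|\lesssim E\int_0^\rho(1+|X_t-u|^{1-r})\,dt\lesssim\varepsilon^{3-r},$$

which is false for small $\varepsilon$.

*The origin.* Assume A5. Then $\mu(0)\ge\theta$, so $\bar m(u)=m([0,u])$ is finite. Apply the cycle identity to $g(y)=(u-y)_+$, with $u$ small:

$$\tfrac12\sigma^2(u)f(u)=\int_{[0,u]}\Big(\mu(y)-\int zF_0(y,dz)\Big)m(dy)-m(Q_0)-m(Q_1).$$

Here $Q_0(y)=\int[g(y+z)-g(y)]F_0(y,dz)$, and $Q_1$ is the compensated jump integral of $g$ against $F_1$. By A5,

$$|Q_0(y)|\lesssim u^{2-r}1_{y\le\kappa u},\qquad Q_0(y)\ge0\ \text{ for }y>u,\qquad 0\le Q_1(y)\lesssim y|u-y|^{1-r}1_{y\le\kappa u}.$$

Dropping the terms of known sign gives $uf(u)\le(\nu+Cu^\delta)\bar m(u)$. Inserting this bound into $m(Q_1)$ gives

$$|uf(u)-\nu\bar m(u)|\lesssim u^\delta\bar m(\kappa u).$$

Thus $H(u)=u^{-\nu}\bar m(u)$ satisfies

$$H'(u)\le Cu^{\delta-1}H(u),\qquad |H'(u)|\le Cu^{\delta-1}H(\kappa u).$$

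The first inequality bounds $H$ away from zero near the origin. The second gives

$$\sup_{[u,u_1]}H\le H(u_1)+Cu_1^\delta\sup_{[u,\kappa u_1]}H.$$

For small $u_1$ this shows that $H$ is bounded. Hence $H'$ is integrable, and $H$ has a finite positive limit at zero. It follows that $m(\{0\})=0$ and $f(u)\sim\nu H(0+)u^{\nu-1}$. ∎

**Proof of Lemma 4.** Put $g_s(u)=e^{-u/s}$ and $\mathcal L_0g=\theta g'+\tfrac a2ug''$. For $s\le2$,

$$|(\mathcal L-\mathcal L_0)g_s|\lesssim s^{\delta-1}g_{2\kappa s}. \tag{4.8}$$

Indeed, for $u\le1$ the errors due to the drift, the diffusion, $F_0$ and $F_1$ are bounded by constants times $g_{\kappa s}(u)$ multiplied by

$$u^\delta s^{-1},\qquad u^{1+\delta}s^{-2},\qquad s^{1-r},\qquad us^{-r},$$

respectively. For $u>1$ the whole error is $O((u/s)^2g_{\kappa s}(u))$.

With $s_t=s+at/2$, the function $(s/s_t)^\nu g_{s_t}$ solves $\partial_tg=\mathcal L_0g$. Fix $s_*>0$ and a small $t_0$. Let $B$ be the supremum of $(s_t/s)^\nu E_yg_s(X_t)$ over $y$, $s\ge s_*$ and $t\le t_0$. It is finite. For $s\le1$, Itô's formula and (4.8) give

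$$E_yg_s(X_t)\le(s/s_t)^\nu+C\int_0^t(s/s_{t'})^\nu s_{t'}^{\delta-1}E_yg_{2\kappa s_{t'}}(X_{t-t'})\,dt'.$$

The last expectation is at most $B(2\kappa s_{t'}/s_t)^\nu$. Including the trivial range $s\ge1$, we obtain $B\le C+Ct_0^\delta B$. For small $t_0$, this bounds $B$ independently of $s_*$. The Markov property extends the bound to $t\le1$. ∎

### 4.1. Proof of Theorem 1

Steps 1–5 serve for both theorems. For Theorem 1 put $q=1$ and $q_u=1$. For Theorem 2 keep $q=x+b+\theta\Delta/2$ and put $q_u=u+\Delta$. In both cases $q_u\lesssim q(1+|\hat u|)$. Set

$$s_n=\sqrt{Nq},\qquad \omega_n=\tau/v,\qquad Q=M^2+M^4.$$

Let $I=[x_\infty/2,2x_\infty]$ if $x_\infty>0$, and $I=[0,1]$ otherwise. This set is regular.

**Step 1: moments.** The Burkholder–Davis–Gundy and Gronwall inequalities give, for $t\le\Delta$ and $2\le j\le\alpha$,

$$|E_uX_t-u|\lesssim\Delta(1+u),\qquad E_u|X_t-u|^j\lesssim\Delta(1+u)^j. \tag{4.9}$$

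Let $p_1=\min(\alpha/4,2)>1$. For $u\in I$ we have

$$E_u|X_t-u|^j\lesssim\Delta q_u,\qquad E_uQ(X_t)^{p_1}\lesssim q_u^{p_1},\qquad E_u\Big[X_t^\alpha+\int|z|^\alpha F(X_t,dz)\Big]\lesssim q_u. \tag{4.10}$$

When $q_u=1$, this follows from (4.9). Under A6 we have $M^2(y)+\int|z|^\alpha F(y,dz)\lesssim y+y^\alpha$, and (4.9) gives $E_u(X_t+X_t^\alpha)\lesssim q_u$. This proves the third bound, and a second use of the Burkholder–Davis–Gundy inequality proves the first. The first gives $E_uX_t^j\lesssim q_u^2$ for $2\le j\le\alpha$. Since $Q(y)\lesssim y+y^4$, the second bound follows.

**Step 2: the kernel.** For $x>0$,

$$k(u)=\exp\{-(x/b)(u/x-1-\log(u/x))\},$$

and for $x=0$, $k(u)=e^{-u/b}$. Hence $k(x+hy)\to k_\infty(y)$, and $k(u)\lesssim e^{-2c_1|\hat u|}$ for some $c_1>0$. Put

$$k_*(u)=e^{-c_1|\hat u|}1_I(u).$$

Up to a constant, $k_*$ dominates $k1_I$ times any polynomial in $\hat u$. Lemma 3, A4 and dominated convergence give, for polynomials $g$,

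$$m(k_*)\asymp m(k1_I)\asymp hf(x+b),\qquad \frac{m(k1_I\,g(\hat u))}{m(k1_I)}\to Eg(\zeta). \tag{4.11}$$

An extra bounded factor that converges almost everywhere as a function of $\hat u$ may be included. For the domination when $x\to0$ and $x/b\to\infty$, use $f(u)/f(x)\lesssim(1+|\hat u|)^\nu$ on $[x/2,1]$. The relative contribution of $[0,x/2]$ is $O(\sqrt{x/b}\,e^{-c_1\sqrt{x/b}/2})$.

Outside $I$, $k$ times any polynomial in $u$ and $\hat u$ is $O(e^{-c/b}\chi)$. By (4.7), (4.9), Lenglart's inequality and A3, this region contributes $O_P(e^{-c'/b})$ to each of the sums defining our statistics, and $O(e^{-c'/b})$ to $\bar M$. The logarithms of $v$, $m(k)$ and $q$ are $o(1/b)$. We may therefore replace $k$ by $k1_I$ from now on.

Put $\gamma=G(k_*)+\Delta$, so that $\gamma\lesssim1$. Steps 3–5 use the condition

$$\gamma/N\to0, \tag{4.12}$$

which will be checked in each case. Under it, Lemma 2 and (4.11) give

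$$\hat N/N=\omega_n+o_P(1),\qquad \hat S/N=\omega_nE\varphi(\zeta)\varphi(\zeta)^\top+o_P(1). \tag{4.13}$$

**Step 3: reduction to a martingale.** On $I$,

$$|M_\Delta(u)-M(x_\infty)|\lesssim\eta_n(1+|\hat u|).$$

In Theorem 1 this holds with some $\eta_n\to0$, because $M$ is continuous and $M_\Delta\to M$ uniformly on $I$. Under A6 it holds with $\eta_n=q$. By (4.11), the vector

$$\bar\beta^j=m(k\varphi\varphi^\top)^{-1}m(k\varphi M^j_\Delta)$$

equals $M^j(x_\infty)e_0+O(\eta_n)$. In particular $\bar M\to M(x_\infty)$.

The function $g=k\varphi(M_\Delta^j-\varphi^\top\bar\beta^j)$ satisfies $m(g)=0$ and $|g|\lesssim\eta_nk_*$. By Lemma 2,

$$\Delta\sum_ig(U_i)=O_P(\eta_n\sqrt{N\gamma})=o_P(s_n).$$

By Itô's formula, $Y_i-\Delta M_\Delta(U_i)$ is the increment over $[i\Delta,(i+1)\Delta]$ of

$$\mathcal X_t=\int_0^t\binom{\sigma(X_{t'})}{0}dW_{t'}+\int_0^t\!\!\int\bar z\,\tilde J(dt',dz),$$

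plus $r_i-E[r_i\mid\mathcal F_{i\Delta}]$. With integrals over the same interval,

$$r_i=\Big(\int[\mu(X_t)-\mu(U_i)]dt,\ \int[M^2(X_t)-M^2(U_i)]dt+2\int(X_{t-}-U_i)\,dX_t\Big)^\top.$$

Step 1 gives $E_u|r_0|^2\lesssim\Delta^2q_u$. The weighted sum of the centred remainders therefore has predictable variance $O_P(\Delta qN)=o_P(s_n^2)$. The corresponding variance for the increments of $\mathcal X$ is $O_P(s_n^2)$.

Let $[t]$ be the last grid point strictly before $t$, and put

$$w_n(u)=p(\hat u)k(u),\qquad \mathcal M_t=s_n^{-1}\int_0^tw_n(X_{[t']})\,d\mathcal X_{t'}.$$

Combining these bounds with (4.13), we obtain

$$(\hat N/q)^{1/2}(\hat M-\bar M)=\omega_n^{-1/2}\mathcal M_T+o_P(1). \tag{4.14}$$

**Step 4: the cumulant.** Fix $\xi\in\mathbb R^2$ and define

$$\Theta(t,y)=-\tfrac12\xi_1^2\sigma^2(y)+\int t^{-2}\mathfrak e(t\langle\xi,\bar z\rangle)F(y,dz),\qquad \psi_n(u,y)=\frac{w_n(u)^2}{s_n^2}\,\Theta\Big(\frac{w_n(u)}{s_n},y\Big),$$

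$$\Psi_t=\int_0^t\psi_n(X_{[t']},X_{t'})\,dt',\qquad A_t=s_n^{-2}\int_0^tw_n(X_{[t']})^2Q(X_{t'})\,dt'.$$

Then $\exp(i\langle\xi,\mathcal M\rangle-\Psi)$ is a local martingale, and $|d\Psi|\lesssim dA$. Put

$$g_n(u)=\Delta^{-1}\int_0^\Delta E_u\psi_n(u,X_t)\,dt,\qquad \bar\psi_n=v\,m(g_n).$$

By (4.10), $|g_n|\lesssim k_*/N$. So $\bar\psi_n$ is bounded, and its real part is nonpositive.

The martingale differences $\Psi_{(i+1)\Delta}-\Psi_{i\Delta}-\Delta g_n(U_i)$ have conditional $p_1$-th absolute moments $O((\Delta/N)^{p_1}k_*(U_i))$. These sum to $O_P((\Delta/N)^{p_1-1})=o_P(1)$. By the Burkholder and Lenglart inequalities, the partial sums of the differences tend to zero uniformly, in probability. The same argument applies to $A$. Lemma 2 now gives

$$\Psi_T=\omega_n\bar\psi_n+o_P(1),\qquad A_T\le C\omega_n+o_P(1). \tag{4.15}$$

Moreover, (4.6) gives $\max_{j\le J}\Xi_j(k_*)=O_P(\gamma+\sqrt{N\gamma})=o_P(N)$ for $J=O(v)$. Hence

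$$\max_{j\le J}\big(A_{R_j\wedge T}-A_{R_{j-1}\wedge T}\big)=o_P(1). \tag{4.16}$$

**Step 5: independence from the clock.** Suppose that $s_n\to\infty$ or that A5 holds. We claim that, for every Lipschitz $\phi$ with compact support in $[0,\infty)$,

$$E[e^{i\langle\xi,\mathcal M_T\rangle}\phi(\omega_n)]-E[e^{\omega_n\bar\psi_n}\phi(\omega_n)]\to0. \tag{4.17}$$

The functions $\Phi(y)=e^{y\bar\psi_n}\phi(y)$ are uniformly bounded and uniformly Lipschitz. Choose a large constant $C_1$, and put

$$J=\lceil C_1v\rceil,\qquad \rho=T\wedge R_J\wedge\inf\{t:A_t\ge C_1\}.$$

By (4.15), $P(\phi(\omega_n)\ne0,\ \rho<T)\to0$. The martingale $Z_t=\exp(i\langle\xi,\mathcal M_{t\wedge\rho}\rangle-\Psi_{t\wedge\rho})$ is uniformly bounded. By (4.15) again, it suffices to prove

$$E[(Z_T-1)\Phi(\omega_n)]\to0.$$

Let $y_t(z)=w_n(X_{[t]})\langle\xi,\bar z\rangle/s_n$ and fix $\varepsilon>0$. Write $Z-1=Z'+Z''$, where $Z''$ is the integral against $\tilde J$ of

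$$H_t(z)=Z_{t-}(e^{iy_t(z)}-1)\,1\{|y_t(z)|>\varepsilon,\ t\le\rho\}.$$

*Small jumps.* The jumps of $Z'$ are $O(\varepsilon)$, and $d\langle Z'\rangle\lesssim dA$. Let $D_j=Z'_{R_j}-Z'_{R_{j-1}}$. Rosenthal's inequality, (4.16) and $A_\rho\le C_1$ give

$$\sum_{j=0}^JE|D_j|^4\lesssim\varepsilon^2+o(1).$$

For $j\ge1$, let $\tau^{(j)}\ge\tau$ be the count obtained on replacing $\ell_j$ by zero. It depends only on $\mathcal F_{R_{j-1}}$ and on the cycles after $R_j$, which are independent of $\mathcal F_{R_j}$. Hence $E[D_j\Phi(\tau^{(j)}/v)]=0$. Since the $\ell_j$ are independent and identically distributed,

$$E(\tau^{(j)}-\tau)=P(R_{j-1}\le T)\le1.$$

So $\delta_j=|\Phi(\tau/v)-\Phi(\tau^{(j)}/v)|$ is bounded and has mean $O(1/v)$. By Hölder's inequality,

$$|E[Z'_T\Phi(\omega_n)]|\lesssim E|D_0|+\Big(\sum_{j=1}^JE|D_j|^4\Big)^{1/4}\Big(\sum_{j=1}^JE\delta_j^{4/3}\Big)^{3/4}\lesssim\varepsilon^{1/2}+o(1).$$

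*Large jumps.* Since $|H_t(z)|\lesssim y_t(z)^2/\varepsilon$, the expected total variation of $Z''$ is $O(1/\varepsilon)$. Fix a large $C_2$. By the last bound in (4.10) and by (4.6), the part of $Z''$ with $X_{t-}+|z|>C_2$ has expected total variation at most a constant times

$$\varepsilon^{-1}C_2^{4-\alpha}N^{-1}\sum_{j\le J}E\Xi_j(k_*)\lesssim\varepsilon^{-1}C_2^{4-\alpha}.$$

If $s_n\to\infty$, the other part vanishes for large $n$.

Otherwise A5 holds, so $[0,C_2]$ is regular. Let $\Phi_t=E[\Phi(\omega_n)\mid\mathcal F_t]$, and define the predictable process

$$\bar\Phi_t=E\Phi\big((l+\tau^\circ(T-t))/v\big)\Big|_{l=\#\{j:\,R_j<t\}}.$$

Let $S\le T$ be a stopping time. By (4.5), the wait for the next $R_j\ge S$ is at most $R_1\circ\vartheta_S$. The strong Markov property and subadditivity of $\bar\tau$ give

$$|\Phi_S-\bar\Phi_S|\lesssim E_{X_S}\big[1\wedge(\bar\tau(R_1)/v)\big].$$

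This tends to zero uniformly on $\{X_S\le C_2\}$. By optional projection,

$$E[Z''_T\Phi(\omega_n)]=E\Big[\sum_tH_t(X_t-X_{t-})\Phi_t-\int_0^T\!\!\int H_t(z)\Phi_t\,F(X_t,dz)\,dt\Big].$$

The right side vanishes if $\Phi_t$ is replaced by the predictable $\bar\Phi_t$. It is therefore $O(\varepsilon^{-1}(o(1)+C_2^{4-\alpha}))$.

Letting $n\to\infty$, then $C_2\to\infty$, and then $\varepsilon\to0$ proves (4.17).

**Step 6: conclusion.** Now $q=1$. With $\eta=\min(\alpha/2-2,1)$,

$$|\Theta(t,y)+\tfrac12\xi^\top\Sigma(y)\xi|\lesssim|\xi|^{2+\eta}|t|^\eta(1+y)^\alpha.$$

Continuity of $\Sigma$, (4.9) and (4.11) give

$$\bar\psi_n=-\tfrac12V\xi^\top\Sigma(x_\infty)\xi+o(1)+O(|\xi|^{2+\eta}N^{-\eta/2}). \tag{4.18}$$

*(i)* If $N\to\infty$, then (4.12) holds and $s_n\to\infty$. Take a subsequence on which $\omega_n\Rightarrow\omega$. By Lemma 1(c), $0<\omega<\infty$. By (4.17) and (4.18), $(\mathcal M_T,\omega_n)\Rightarrow(\omega^{1/2}\mathcal G,\omega)$, where $\mathcal G\sim\mathcal N(0,V\Sigma(x_\infty))$ is independent of $\omega$. Then (4.14) gives the normal limit, which does not depend on the subsequence. Consistency follows because $\bar M\to M(x_\infty)$.

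For the studentized form, Itô's formula gives $E_u(Y_0^j)^2=\Delta(M^{2j}(u)+o(1))$, uniformly on $I$. Also $E_u|Y_0^j|^{2p_1}\lesssim\Delta$. Consider

$$N^{-1}\sum_i(k^2\varphi\varphi^\top)(U_i)(Y_i^j)^2.$$

The conditional $p_1$-th moments of its terms sum to $O_P(N^{1-p_1})=o_P(1)$. So each term may be replaced by its conditional mean. Lemma 2 and (4.13) then give

$$\hat N\sum_i\varpi_i^2(Y_i^j)^2\to VM^{2j}(x_\infty)\quad\text{in probability}.$$

*(ii)* We first show that $\gamma\to0$, which gives (4.12). If $x_\infty=0$, then $k_*(u)\lesssim e^{-c_1u/(x+b)}$. Lemma 4 gives

$$\gamma\lesssim\Delta\sum_{0\le i\le1/\Delta}\Big(1+\frac{i\Delta}{x+b}\Big)^{-\nu}\to0. \tag{4.19}$$

If $x_\infty>0$, fix a small $\varepsilon$. Then $k_*\le1\{|\cdot-x_\infty|\le\varepsilon\}+o(1)$. For large $n$, (4.9) gives $P_u(|X_t-u|\le\varepsilon)\ge1/2$ for $u\in I$ and $t\le\Delta$. Hence

$$\gamma\le2\sup_{y\in I}E_y\int_0^21\{|X_t-x_\infty|\le2\varepsilon\}\,dt+o(1)\lesssim\varepsilon+o(1).$$

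The last bound uses the occupation formula, since Tanaka's formula bounds the expected local times.

Take $\xi=(\xi_1,0)^\top$ with $\xi_1\neq0$ small. By (4.18), $\limsup\operatorname{Re}\bar\psi_n<0$. So (4.17) prevents the first component of $\mathcal M_T$ from tending to zero in probability. Since $N\asymp1$, (4.14) shows that $\hat M^1$ is not consistent. ∎

### 4.2. Proof of Theorem 2

The bound in (4.19) applies, and gives

$$\gamma\lesssim\begin{cases}q,&\nu>1,\\ q+(x+b)\log(1/q),&\nu=1,\\ q+(x+b)^\nu,&\nu<1.\end{cases}$$

By (4.11), $N\asymp v(1+x/b)^{-1/2}(x+b)^\nu$. The hypotheses therefore imply (4.12), and Steps 1–5 apply. Consistency follows from (4.14) and $N/q\to\infty$.

As $y\downarrow0$, $\Theta(t,y)/y\to\Theta_\xi(t)$ uniformly in $t\in[-\infty,\infty]$. To see this, note that the $r$-th and $\alpha$-th moment bounds make the contributions of very small and very large $|z|$ uniformly small. On the remaining compact set, the integrand is jointly continuous in $(t,z)$, so vague convergence applies uniformly in $t$. Hence, for every $\varepsilon>0$,

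$$|\Theta(t,y)-y\Theta_\xi(t)|\le\varepsilon y+C_\varepsilon(y^2+y^4)\qquad\text{for all }t\text{ and }y.$$

For $u\in I$ and $t\le\Delta$, we have $E_uX_t=u+\theta t+O(\Delta q_u)$ and $E_u(X_t^2+X_t^4)\lesssim q_u^2$. Since $q\to0$,

$$\bar\psi_n=\frac1{m(k)}\int\frac{u+\theta\Delta/2}{q}\,w_n(u)^2\,\Theta_\xi\Big(\frac{w_n(u)}{s_n}\Big)m(du)+o(1).$$

For fixed $\hat u$,

$$\frac{u+\theta\Delta/2}{q}=1+\frac{h\hat u-b}{q}\to1+\varrho(\hat u-1).$$

For interior $x$ this uses $h/q\to0$ and $\varrho=0$. Also $s_n^2\to\lambda$, and $p(\zeta)\ne0$ almost surely. By (4.11), $\bar\psi_n$ converges to the right side of (3.1). Now (4.17) gives $(\mathcal M_T,\omega_n)\Rightarrow(\Lambda(\omega),\omega)$, and (4.14) gives the stated limit.

Parts (i) and (ii) follow from the values of $\Theta_\xi$ at $0$ and $\pm\infty$. In case (iii), the first component of $\Lambda(1)$ has mean zero, some variance $\varsigma^2$, and a fourth cumulant $\kappa_4>0$. The first component of $\omega^{-1/2}\Lambda(\omega)$ then has variance $\varsigma^2$ and fourth moment

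$$3\varsigma^4+\kappa_4E\omega^{-1}>3\varsigma^4.$$

It is therefore not normal. ∎

### 4.3. Proofs of the corollaries

For $u\in I$ and all $y\in\mathcal D$, smoothness and A1(ii) give

$$|M(y)-M(u)-M'(u)(y-u)|\lesssim(y-u)^2,\qquad |\mu(y)-\mu(u)|\lesssim|y-u|.$$

By Itô's formula and (4.9), $M_\Delta=M+O(\Delta)$ on $I$. So $M_\Delta$ may be replaced by $M$ in $\bar M$, at a cost of $O(\Delta)$.

*Corollary 1.* The density $K$ has mean $x+b$ and variance $xb+b^2$. For fixed $x>0$, Taylor expansion of $M$ and $f$ gives

$$\bar M=M(x)+bB+o(b)+O(\Delta).$$

Moreover $V=2^{-1/2}$ and $\hat L/\hat N=K(x)\sim(2\pi bx)^{-1/2}$.

For boundary $x$, (4.11) and $E\zeta=\nu$ give

$$\bar M=M(x)+b\nu M'(0)+o(b)+O(\Delta).$$

Here

$$V=\frac{e^d\,\Gamma(2d+\nu)}{d^d\,2^{2d+\nu}\,\Gamma(d+\nu)},\qquad bK(x)\to\frac{d^de^{-d}}{\Gamma(d+1)}.$$

In both cases the rate conditions make the remainders $o(N^{-1/2})$. Apply Theorem 1. ∎

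*Corollary 2.* Here $q\sim b$ and $N\sim c_0\Gamma(\nu)Tb^\nu$. So $Nq\to\lambda$, $(N/q)^{1/2}\sim\lambda^{1/2}/b$, and $\omega=\varrho=1$. As above, $\bar M^1=\mu(0)+b\nu\mu'(0)+o(b)$. Substitute $p=1$ and $k_\infty(y)=e^{-y}$ into (3.1), and use $E[\zeta e^{-\zeta}]=\nu2^{-\nu-1}$. ∎

*Corollary 3.* The population fit reproduces polynomials of degree $\beta-1$, so $\bar M-M(0)=O(b^\beta+\Delta)$. Since $N\asymp Tb^\nu=\varepsilon_T^{-2}$, part (a) follows from Theorem 1.

For (b), keep $b=T^{-1/(2\beta+\nu)}$. Take a smooth $g:[0,\infty)\to[0,1]$, supported in $[0,1]$, with $g(0)=1$. Compare the intensities $1$ and $1+\eta b^\beta g(\cdot/b)$. Both are admissible for small $\eta>0$, and their values of $M^j(0)$ differ by $\eta\varepsilon_T$.

Under the first model, Lemma 4 gives $P(X_t\le b)\lesssim b^\nu$ for $t\ge1$. By Girsanov's formula for counting processes, the Kullback–Leibler divergence between the two path laws is at most

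$$\eta^2b^{2\beta}\int_0^TP(X_t\le b)\,dt\lesssim\eta^2b^{2\beta}(1+Tb^\nu)\lesssim\eta^2.$$

For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator therefore errs by at least $\eta\varepsilon_T/2$, with probability at least $1/4$, under one of the two models. ∎
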